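# Which Weak Invariances Identify Causal Representations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with unlabelled multi-domain data can search for latents by asking that some statistic of each learned coordinate be the same in every domain. We determine what this achieves under general continuous mixing, when the domains carry an arbitrarily small random perturbation. Invariance of the support or of finitely many quantiles does not even separate stable from unstable latents. Every non-constant analytic function of finitely many moments does separate them. It also separates the stable latents *from one another*, unless one of its level sets contains a hyperplane section. In a causal model whose mechanisms all shift, invariance of the variance alone recovers the stable latents up to permutation, scale and shift, exactly when every two of them have a common ancestor. An encoder with $s$ parameters needs $s+2$ domains, and this number is sharp. We also give a convergence rate for nonparametric encoders and a polynomial-time algorithm for encoders that are linear in a feature map.

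## 1 Introduction

Causal representation learning seeks the latent variables behind high-dimensional observations. Most guarantees rest on detailed knowledge of what *changes* between domains, such as one perfect intervention at a time. In real datasets many things change together, and it is often easier to say what stays the same.

Ahuja, Mansouri and Wang (2024) turned this into a principle. Choose a functional $F$, such as the support, the mean or the variance. Assume that its value on certain stable latents does not depend on the domain, and train an autoencoder with the same property. They analysed marginal and support invariance. Under polynomial mixing, they separated the stable latents from the rest as one block. Under general mixing, they excluded a particular $s$-parameter family of bad solutions, using a number of domains exponential in $s$.

Three questions remain. Which functionals identify the stable latents under general mixing? How many domains are needed? Can so weak a constraint recover *individual* latents?

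**Contributions.** We answer these questions for randomly perturbed domains.

- **Variance suffices.** For every causal graph we find exactly what variance invariance identifies (Theorem 1). If the graph has one source, each stable latent is recovered up to scale and shift. The graph may be complete and may change between domains.
- **A classification.** Each moment functional has an integer *strength* $r(F)$. It separates individual latents if and only if $r(F)\ge1$, and then $k$ domains suffice once $r(F)(k-1)>s$ (Theorem 2). This count is exact for the variance and for the first $m$ moments (Theorem 3).
- **Nonparametric encoders.** Matching means and variances over $k$ domains identifies the stable latents up to error $O(k^{-\beta/d})$, for smoothness $\beta$ and latent dimension $d$ (Theorem 4).
- **An algorithm.** Three linear systems and one eigendecomposition recover the stable latents from the means and covariances of a feature map (Theorem 5).

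The reason is simple in the case of the variance. When the dependence between latents changes freely, a function of the latents can keep its mean only if it is a sum of functions of single stable latents. Keeping the variance forces both the function and its square to be such sums. The cross terms in the square then leave room for only one summand.

## 2 Related Works

Nonlinear independent component analysis keeps the latents independent and lets their marginals change (Khemakhem et al., 2020). We use the opposite signal: a statistic of each marginal is fixed and the dependence changes. For dependent latents under general mixing, component-wise identification is known from two perfect interventions per node (von Kügelgen et al., 2023; Varıcı et al., 2024). With general shifts in additive noise models, Ng et al. (2025) identify each latent up to mixing with its surrounding parents. Xu et al. (2026) separate dependent latents from second moments, under linear mixing and domain-specific rescaling.

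The linear form of the invariance principle is stationary subspace analysis (von Bünau et al., 2009; Király et al., 2012), which recovers a subspace. Nonlinear forms appear in Kong et al. (2022), Shrestha and Fu (2025), Yao et al. (2025) and Huang et al. (2026). For general mixing, these works *assume* that any function or event involving the unstable latents fails to be invariant. We prove such a statement, determine the functionals for which it holds, and go from the block to its components. Table 1 gives a comparison. The assumptions on domain diversity differ between rows.

| Result | Signal | Mixing | Identification |
|---|---|---|---|
| Varıcı et al. | two perfect interventions per node | diffeomorphism | component-wise |
| Ng et al. | general shifts | diffeomorphism | up to surrounding parents |
| Xu et al. | rescaled latents | linear | permutation and scale |
| Ahuja et al., Thms 2–4 | marginal or support invariance | polynomial | block affine |
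| Ahuja et al., Thm 5 | support invariance, $k$ exponential in $s$ | diffeomorphism | excludes a family $\Gamma$ |
| **Theorem 1** | variance invariance, $k=s+2$ | continuous | permutation, scale and shift |
| **Theorem 2** | $F$-invariance, $r(F)(k-1)>s$ | continuous | component-wise |

*Table 1: Guarantees for dependent latents.*

Several of our tools have earlier sources. Counting parameters against generic measurements follows Sauer et al. (1991) and Sontag (2002), and Lemma 1 adapts a desingularization argument of Wilkie (1996). That the sum of two non-parallel planar curves is large is known (Banakh et al., 2019). Squaring a nearly additive function is the idea behind the theorem of Friedgut, Kalai and Naor (2002). The random matrix step in Theorem 4 follows Hinrichs et al. (2021), and the algorithm is related to simultaneous diagonalization (De Lathauwer, 2006). The contrast between flat and curved level sets also explains why the mean is elicitable and the variance is not (Gneiting, 2011).

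## 3 Unsupervised Multi-Domain Identification

**Problem statement.** The latents take values in $\mathcal Z=[0,1]^d$, with $d\ge2$. In domain $j\in[k]$,
$$z\sim p_j,\qquad x=g(z),$$
where $g$ is continuous and injective. The indices split into a non-empty stable set $\mathcal S$ and an unstable set $\mathcal U$. We write $\mathbb E_j$ and $\mathrm{Var}_j$ for moments in domain $j$.

**Invariance principle.** A continuous function $a:\mathcal Z\to\mathbb R$ is *$F$-invariant* if $F$, applied to the law of $a(z)$, has the same value in all domains. The learner fits a continuous encoder $f:g(\mathcal Z)\to\mathbb R^d$ and a decoder that reconstructs $x$ from $\hat z=f(x)$. It requires $f_i\circ g$ to be $F$-invariant for each $i$ in a set $\hat{\mathcal S}$.

**Constraint 1** (Encoders with $s$ parameters). Each coordinate of the encoder lies in a family $\{f_\theta:\theta\in\Theta\}$ of continuous real functions, fixed before the domains are drawn. The set $\Theta\subseteq\mathbb R^s$ is $\sigma$-compact, and $\theta\mapsto f_\theta$ is locally Lipschitz in the supremum norm. We write $a_\theta=f_\theta\circ g$.

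This covers every ReLU or smooth network with $s$ weights. Our theorems describe all invariant members of the family, for any $g$. The true latents are among the solutions whenever the family can express them.

It is enough to study one coordinate at a time. Reconstruction makes $f\circ g$ injective, so by invariance of domain it is open on the interior of $\mathcal Z$. Hence no coordinate is constant, and a coordinate that depends only on $z_i$ is strictly monotone in $z_i$. No two coordinates depend only on the same $z_i$, since fixing $z_i$ would embed a $(d-1)$-cube in $\mathbb R^{d-2}$. So if every invariant coordinate depends on one stable latent, then $|\hat{\mathcal S}|\le|\mathcal S|$, and equality gives component-wise identification.

We model domain diversity as in smoothed analysis.

**Definition 1** (Random perturbation). Let $O$ be an open convex subset of a Banach space $E$. A random perturbation of $u^0\in O$ is
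$$u=u^0+\sum_{n\ge1}\omega_ne_n .$$
The directions $e_n$ have dense span in $E$ and satisfy $\sum_n\|e_n\|<\mathrm{dist}(u^0,E\setminus O)$. The $\omega_n$ are independent and have densities on $(-1,1)$.

The perturbation can be as small as we like. Different domains are perturbed independently, and may use different base points and directions.

### 3.1 Acyclic Structural Causal Models

Fix variances $v_i\in(0,1/4)$ for $i\in\mathcal S$. For a DAG $G$, let $\mathcal P(G)$ be the set of densities $\prod_ip(z_i\mid z_{\mathrm{Pa}(i)})$ with positive continuous conditionals and $\mathrm{Var}(z_i)=v_i$ for all $i\in\mathcal S$. We parametrize it by writing
$$p(z_i\mid z_{\mathrm{Pa}(i)})\propto\exp\big(\eta_i(z_i,z_{\mathrm{Pa}(i)})+\lambda_iz_i+\lambda_i'z_i^2\big).\tag{1}$$
Each $\eta_i$ is an arbitrary continuous function. For unstable nodes, $\lambda_i=\lambda_i'=0$. For stable nodes, $(\lambda_i,\lambda'_i)$ is the unique pair that gives $z_i$ variance $v_i$ and a prescribed mean $\mu_i$, where $\mu_i(1-\mu_i)>v_i$. The parameters $u=(\eta,\mu)$ fill an open convex subset of a Banach space with the supremum norm (see Lemma 2).

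**Assumption 1** (Variance-preserving interventions). Domain $j$ has an arbitrary DAG $G_j$. Its density $p_j\in\mathcal P(G_j)$ is given by a random perturbation of an arbitrary parameter $(\eta,\mu)$.

All nodes thus undergo imperfect interventions at once. Even the means and shapes of the stable latents change, and only their variances persist. Standardized structural causal models (Ormaniec et al., 2025) fix variances in a similar way.

Call two nodes *linked* if they have a common ancestor, counting each node as its own ancestor.

**Theorem 1** (Variance invariance). *Under Assumption 1 and Constraint 1, let $k\ge s+2$. Almost surely, every variance-invariant $a_\theta$ has the form*
$$a_\theta(z)=c_0+\sum_{i\in I}c_iz_i,\qquad I\subseteq\mathcal S,\tag{2}$$
*where no two elements of $I$ are linked in all the graphs $G_j$. Conversely, (2) is variance-invariant if no two elements of $I$ are linked in any $G_j$.*

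All omitted proofs are in the Appendix. For every choice of graphs, Theorem 1 gives the block-affine conclusion of Ahuja et al. without polynomial mixing. If each $G_j$ has a single source, then all pairs are linked and $|I|\le1$. The stable latents are then recovered up to permutation, scale and shift. For a fixed DAG, this guarantee holds if and only if every two stable latents are linked.

### 3.2 General Distributions

We now drop the graph and vary the functional. Let $\mathcal B$ be a partition of $\mathcal S$ into *blocks*. We perturb the dependence between blocks and leave the law of each block alone. Singleton blocks lead to component-wise identification. The choice $\mathcal B=\{\mathcal S\}$ covers the case where the joint law of $z_{\mathcal S}$ never changes.

Let $E_{\mathcal B}$ be the space of continuous functions on $\mathcal Z$ whose marginal on every block is zero.

**Assumption 2** (Changing dependence). We have $p_j=p_j^0+\nu_j$. The $p_j^0$ are arbitrary positive continuous densities under which each $z_i$, $i\in\mathcal S$, is $F$-invariant. Each $\nu_j$ is a random perturbation of $0$ in $\{\nu\in E_{\mathcal B}:p_j^0+\nu>0\}$.

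We say that *block laws are fixed* if, in addition, the law of each $z_B$ is the same in all domains.

**Definition 2** (Moment functionals and their strength). Let $\varphi:\mathbb R\to\mathbb R^M$ be real-analytic, with $1,\varphi_1,\dots,\varphi_M$ linearly independent. Let $K$ be the interior of the convex hull of $\varphi(\mathbb R)$, and let $\Phi:K\to\mathbb R^m$ be real-analytic. Then
$$F[Q]=\Phi\Big(\int\varphi\,dQ\Big)$$
is a *moment functional*. Consider all affine subspaces $H\subseteq\mathbb R^M$ of codimension at most one, and all non-empty submanifolds of $H\cap K$ on which $\Phi$ is constant. The *strength* $r(F)$ is the least codimension of such a submanifold in its $H$.

So $r(F)=0$ exactly when $\Phi$ is constant on a hyperplane section of $K$. For example:

- The mean, or any single expectation, has strength $0$.
- The variance has strength $1$, because the parabolas $t_2-t_1^2=c$ contain no segment. Skewness, kurtosis and each cumulant of order at least two also have strength $1$, as their level sets are graphs of non-affine analytic functions.
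- The vector of the first $m$ moments has strength $m-1$.

**Theorem 2** (Classification). *Let $F$ be a non-constant moment functional, and let Assumption 2 and Constraint 1 hold.*

*(a) If $k\ge s+2$, then almost surely every $F$-invariant $a_\theta$ depends only on $z_{\mathcal S}$.*

*(b) If $r(F)(k-1)>s$, then almost surely every $F$-invariant $a_\theta$ depends only on a single block.*

*(c) Suppose that $r(F)=0$, that there are at least two blocks, and that block laws are fixed. Then some continuous injective encoder has $|\mathcal S|$ invariant coordinates, one of which mixes two blocks. The same encoder works for all domains with these block laws, however many there are.*

Part (b) trades domains against statistics. With $m$ moments it asks for $(m-1)(k-1)>s$. At one end, the variance needs $s+2$ domains. At the other, $s+2$ moments need two domains, and hence so does marginal invariance.

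The support is not a moment functional, and it fails even the conclusion of (a).

**Proposition 1** (Supports and quantiles). *Take any family of laws on $\mathcal Z$ under which the minimum, the maximum and finitely many quantiles of $z_1$ are invariant. Some diffeomorphism has a first coordinate with the same invariances that depends on $z_d$.*

*Proof.* Let $t_1,\dots,t_L$ be the invariant values. Replace $z_1$ by $z_1+\varepsilon z_d\prod_l(z_1-t_l)$ and keep the other coordinates. For small $\varepsilon$, the new coordinate has $z_1$-derivative in $[1/2,2]$ and equals $t_l$ whenever $z_1=t_l$. It therefore has the same extremes and the same specified quantiles as $z_1$. ∎

This is consistent with Theorem 5 of Ahuja et al. The functions in their family $\Gamma$ have interior minima, which no coordinate of a diffeomorphism has.

**Sharpness of the number of domains.** The counts above cannot be lowered.

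**Theorem 3** (Lower bound). *Let $k\ge2$ and $s\ge r(F)(k-1)$, and suppose one of the following.*

*(i) Assumption 1 holds, $1\in\mathcal S$, and $F$ is the variance.*

*(ii) Assumption 2 holds with fixed block laws, the indices $1$ and $2$ lie in different blocks, and $F$ is the variance or the first $m\ge2$ moments.*

*Then some family of injective encoders satisfies Constraint 1, contains $g^{-1}$, and almost surely contains an encoder whose first coordinate is $F$-invariant and depends on both $z_1$ and $z_2$.*

**Beyond finitely many parameters.** Call a function *additive* if it has the form $\sum_{B\in\mathcal B}h_B(z_B)$. Assume that no block equals $[d]$. Let $L_1,L_2,\dots$ be the orthonormal tensor Legendre polynomials on $\mathcal Z$ that are not additive, ordered by their largest degree in one variable. Let $\mathrm{err}(a)$ be the $L^2(\mathcal Z)$ distance from $a$ to the nearest function of a single block.

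**Theorem 4** (Nonparametric encoders). *In Assumption 2, take a common base density $p^0$, uniform coefficients $\omega_n$, and $e_n=\varepsilon n^{-\alpha}L_n$ with $\alpha>3/2$ and small $\varepsilon>0$. Fix an integer $\beta>d/2$ and $R,v_0>0$. There are constants $C,c>0$, independent of $k$, such that the following holds with probability at least $1-Ce^{-ck}$.*

*For every $\tau\ge0$ and every $a$ with $\|a\|_{H^\beta}\le R$ and $\mathrm{Var}_1(a)\ge v_0$, whose means and variances differ across domains by at most $\tau$,*
$$\mathrm{err}(a)\le C\big(k^{-\beta/d}+\tau^{\beta/(\beta+\alpha d)}\big).$$

*Conversely, if $B$ is one of at least two blocks, there is always an $a$ with $\|a\|_{H^\beta}\le C$, exactly invariant mean and variance, and $\mathrm{err}(a)\ge ck^{-\beta/|B|}$.*

This also gives a finite-sample guarantee. Point evaluations are uniformly bounded functionals on the Sobolev space $H^\beta$. By McDiarmid's inequality, $T$ samples per domain therefore estimate all the means and variances within $O(\sqrt{\log(k/\delta)/T})$, uniformly in $a$, with probability $1-\delta$. One may take $\tau$ of this order.

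## 4 Learning Invariance-Constrained Representations

Invariance penalties are non-convex. For encoders that are linear in a feature map, they can be replaced by linear algebra.

Let $y=\chi(x)\in\mathbb R^\ell$ be continuous features, with $1,y_1,\dots,y_\ell$ linearly independent. Let $\bar y_j$ and $C_j$ be their mean and covariance in domain $j$. We want the spaces
$$V_B=\{w\in\mathbb R^\ell:\ w^\top y\text{ depends only on }z_B\}.$$

1. Compute $V=\{w:\ w^\top(\bar y_j-\bar y_1)=0\text{ for all }j\}$.
2. Compute the space $\mathcal N$ of symmetric matrices $A$ with range in $V$ and $\mathrm{tr}(A(C_j-C_1))=0$ for all $j$. Let $V'$ be the span of their ranges.
3. Compute the space of linear maps $X:V'\to V'$ such that $XA$ is symmetric for all $A\in\mathcal N$. Draw a Gaussian element of this space and return its eigenspaces.

**Theorem 5** (Recovery in polynomial time). *Under Assumption 2 with fixed block laws, let $k\ge\ell(\ell+1)/2+1$. Almost surely the algorithm returns exactly the non-zero spaces $V_B$.*

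Given exact moments, the algorithm uses $\mathrm{poly}(k,\ell)$ arithmetic operations and one eigendecomposition. It is not told $d$, $\mathcal S$ or the blocks. Under the polynomial mixing of Ahuja et al., each $z_i$ is linear in $x$. A maximal affinely independent set of coordinates of $x$ then serves as $\chi$, and no decoder is trained.

## 5 Conclusions

Under general mixing, the power of a weak invariance depends on the shape of its level sets. Supports and quantiles do not isolate the stable latents. Moment functionals with a flat level set isolate them as a block. All other moment functionals, including the variance, recover them one by one when their dependence changes.

The results are theoretical, and we report no experiments. They require positive densities on a cube and perturbations in a dense set of directions. Functionals such as the entropy lie outside Definition 2. The two exponents in Theorem 4 do not match: at best they are $\beta/d$ and $\beta/(d-1)$.

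## Appendix: Theorems and Proofs

### A.1 Counting domains

In the setting of Definition 1, a *slice* through $u$ is the intersection of $O$ with $u+\mathrm{span}\{e_n:n\in J\}$ for a finite set $J$.

**Lemma 1.** *Let $\Theta_0\subseteq\mathbb R^s$ be $\sigma$-compact, and let $u_j\in O_j$, $2\le j\le k$, be independent random perturbations. Let $D_j:\Theta_0\times O_j\to\mathbb R^m$ be analytic in $u$. Suppose that $D_j$ and all its iterated derivatives along the perturbation directions are locally Lipschitz in $(\theta,u)$. Assume:*

*(∗) Whenever $D_j(\theta,u)=0$, there is a slice through $u$ in which the zero set of $D_j(\theta,\cdot)$ contains no submanifold through $u$ of codimension less than $r$.*

*If $r(k-1)>s$, then almost surely no $\theta\in\Theta_0$ satisfies $D_j(\theta,u_j)=0$ for all $j$.*

*Proof.* Let $\mathcal R_j$ be the ring generated over $\mathbb Z$ by the components of $D_j$ and their iterated derivatives along the directions. It is countable and closed under these derivatives.

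*Step 1: each zero of $D_j$ is a regular zero of $r$ elements of $\mathcal R_j$.* Fix a zero $(\theta,u)$ and a slice as in (∗). Discard dependent directions, and let $x_n$, $n\in J$, be coordinates on the slice. Let $\mathcal I\subseteq\mathcal R_j$ consist of the elements that vanish at $(\theta,u)$. Choose $P=(P_1,\dots,P_\rho)$ from $\mathcal I$ so that their $x$-gradients at $u$ form a basis for the span of all gradients from $\mathcal I$. Choose $J'\subseteq J$ with $\Delta=\det(\partial P/\partial x_{J'})\ne0$ at $u$. If $\rho=0$, put $\Delta=1$.

Near $u$, the set $Y=\{P=0\}$ is an analytic submanifold of codimension $\rho$, with coordinates $x_n$, $n\in J\setminus J'$. For these $n$ define
$$X_nh=\det\frac{\partial(P,h)}{\partial(x_{J'},x_n)} .$$
On $Y$, the operator $X_n$ is $\Delta$ times the $n$th coordinate vector field. If $h\in\mathcal I$, its gradient at $u$ is a combination of those of $P$, so $X_nh\in\mathcal I$. Hence all iterated $X$-derivatives of $D_j$ vanish at $u$. The $X_n$ form a frame on $Y$, so the Taylor series of $D_j|_Y$ vanishes, and $D_j=0$ on $Y$ near $u$.

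By (∗), $\rho\ge r$. So some $r$ of the $P_i$ have an invertible Jacobian with respect to some $r$ coefficients $\omega_n$.

*Step 2: regular zeros are improbable.* For each $j$, fix $r$ elements of $\mathcal R_j$ and $r$ coefficients of $u_j$. There are countably many such choices. Stack the functions into $P$ and the coefficients into $w\in\mathbb R^{r(k-1)}$, and condition on all other coefficients. By Step 1 it suffices to show that the set
$$\{w:\ P(\theta,w)=0\text{ and }\partial_wP(\theta,w)\text{ is invertible for some }\theta\}\tag{3}$$
is Lebesgue-null. The events involved are Borel, by continuity and $\sigma$-compactness.

Near a regular zero, continuity of $\partial_wP$ gives $|P(\theta,w)-P(\theta,w')|\ge c|w-w'|$. Two zeros $(\theta,w)$ and $(\theta',w')$ in this neighbourhood therefore satisfy
$$c|w-w'|\le|P(\theta,w')-P(\theta',w')|\le C|\theta-\theta'|.$$
Countably many such neighbourhoods cover the regular zeros. So (3) is a countable union of Lipschitz images of subsets of $\mathbb R^s$, and it is null because $s<r(k-1)$. ∎

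In the applications we condition on $p_1$ and take
$$D_j(\theta,u)=\Phi\Big(\int\varphi(a_\theta)\,p_u\Big)-\Phi\Big(\int\varphi(a_\theta)\,p_1\Big),\tag{4}$$
where $p_u$ is the density of domain $j$ at parameter $u$. If $u\mapsto p_u\in C(\mathcal Z)$ is analytic, the regularity hypotheses follow from Constraint 1 and the chain rule. The set $\Theta_0$ will consist of the $\theta$ for which $a_\theta$ lies outside a finite union of closed subspaces. It is relatively open in $\Theta$, and hence $\sigma$-compact.

### A.2 Proof of Theorem 1

**Lemma 2.** *Formula (1) defines an analytic map $(\eta,\mu)\mapsto p\in C(\mathcal Z)$ whose image is $\mathcal P(G)$.*

*Proof.* Proceed in topological order. For a stable node $i$, put $T(t)=(t-\mu_i,\ t^2-\mu_i^2-v_i)$ and
$$\Lambda(\lambda)=\mathbb E\log\int_0^1\exp\big(\eta_i(t,z_{\mathrm{Pa}(i)})+\lambda\cdot T(t)\big)\,dt,\qquad\lambda\in\mathbb R^2,$$
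where the expectation is over the earlier nodes. The required mean and variance hold exactly when $\nabla\Lambda=0$.

Since $0<v_i<\mu_i(1-\mu_i)$, the origin is interior to the convex hull of $T([0,1])$. As $\eta_i$ is bounded, $\Lambda$ is coercive. Its Hessian is an average of positive definite covariance matrices. So there is a unique critical point, and it depends analytically on $(\eta,\mu)$ by the analytic implicit function theorem in Banach spaces.

Any member of $\mathcal P(G)$ arises by taking its log-conditionals as $\eta$ and its means as $\mu$. ∎

Let $\mathcal Q_i$ be the set of positive continuous densities on $[0,1]$, restricted to variance $v_i$ when $i\in\mathcal S$.

**Lemma 3.** *Let $A_1,A_2\in C[0,1]$.*

*(i) If $\int A_2q-(\int A_1q)^2$ is constant over $q\in\mathcal Q_i$, then $A_1$ is affine for $i\in\mathcal S$ and constant for $i\in\mathcal U$.*

*(ii) If $\int A_1q=0$ for all $q\in\mathcal Q_i$, then $A_1=0$.*

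*Proof.* Along a segment from $q$ to $q'$, the expression in (i) is a quadratic with leading coefficient $-(\int A_1(q'-q))^2$. So on any convex subset of $\mathcal Q_i$, both $\int A_1q$ and $\int A_2q$ are constant. For $i\in\mathcal U$, the set $\mathcal Q_i$ is itself convex and both claims follow.

For $i\in\mathcal S$, the densities with a given mean $\mu$ form a convex set. By Lemma 2, it is non-empty for an open interval of $\mu$. Within it we may move in any continuous direction orthogonal to $1,t,t^2$. Hence $A_1$ and $A_2$ are polynomials of degree at most two. Writing $A_1=\alpha_0+\alpha_1t+\alpha_2t^2$, we get
$$\int A_1q=\alpha_0+\alpha_1\mu+\alpha_2(\mu^2+v_i).$$
The coefficient of $\mu^4$ in the expression in (i) is $-\alpha_2^2$, so $\alpha_2=0$. In (ii), $A_1$ is quadratic for the same reason, and the displayed polynomial vanishes on an interval. ∎

**Lemma 4.** *A continuous $a$ has the same variance under all $p\in\mathcal P(G)$ if and only if it has the form (2) with no two elements of $I$ linked in $G$.*

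*Proof.* Unlinked nodes are independent, which proves sufficiency. For necessity, suppose the variance is constant.

*The function is affine.* All products $\prod_iq_i$ with $q_i\in\mathcal Q_i$ lie in $\mathcal P(G)$. Fix every factor but the $i$th. By Lemma 3(i), $\mathbb E[a\mid z_i=t]$ is affine in $t$, and it is constant if $i\in\mathcal U$. Thus, for all $t,t'$, the function
$$a(t,z_{-i})+a(t',z_{-i})-2a\big(\tfrac{t+t'}2,z_{-i}\big)$$
integrates to zero against every admissible product density of $z_{-i}$. By Lemma 3(ii), applied to one variable at a time, it vanishes. For $i\in\mathcal U$, the same holds for $a(t,z_{-i})-a(t',z_{-i})$. So $a$ is a multi-affine polynomial in $z_{\mathcal S}$.

Under a product density with means $\mu$,
$$\mathrm{Var}(a)=\sum_{\emptyset\ne J\subseteq\mathcal S}\big(\partial_Ja(\mu)\big)^2\prod_{i\in J}v_i .$$
This polynomial in $\mu$ is constant on an open set, and hence everywhere. Each polynomial $\partial_ia$ is therefore bounded, and so constant. This gives (2), where we take all $c_i\neq0$ for $i\in I$.

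*No two elements of $I$ are linked.* Linked nodes are joined by a simple path without colliders. Suppose such a path joins two elements of $I$, and take a shortest one, $i_0,\dots,i_L$. Its interior avoids $I$. Fix $q_i\in\mathcal Q_i$, let $\xi_i$ be $z_i$ standardized under $q_i$, and for small $\rho$ set
$$p_\rho=\prod_iq_i(z_i)\prod_{l=1}^L\big(1+\rho\,\xi_{i_{l-1}}\xi_{i_l}\big).$$
Each node $i$ has at most one parent $i'$ along the path, and $q_i(z_i)(1+\rho\xi_i\xi_{i'})$ is a conditional density that preserves the marginal $q_i$. So $p_\rho\in\mathcal P(G)$. Integrating along the path gives $\mathbb E[\xi_{i_0}\xi_{i_L}]=\rho^L$, while all other pairs in $I$ are independent. Hence
$$\mathrm{Var}(a)=\sum_{i\in I}c_i^2v_i+2c_{i_0}c_{i_L}\sqrt{v_{i_0}v_{i_L}}\,\rho^L,$$
which depends on $\rho$. This is a contradiction. ∎

*Proof of Theorem 1.* Let $\Theta_0$ be the set of $\theta$ for which $a_\theta$ is not of the stated form. Define $D_j$ by (4) for the variance. For $\theta\in\Theta_0$, Lemmas 2 and 4 show that $D_j(\theta,\cdot)$ is analytic and non-constant on a connected open set. At every point, some derivative of positive order is therefore non-zero. By density, it is non-zero along some tuple of directions $e_n$. In the slice spanned by these directions, $D_j(\theta,\cdot)$ does not vanish on a neighbourhood of the point. So (∗) holds with $r=1$, and Lemma 1 applies since $k-1>s$. The converse follows from Lemma 4. ∎

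### A.3 Proof of Theorem 2

With conditional expectations taken under Lebesgue measure, put
$$\Pi h=\int h+\sum_{B\in\mathcal B}\Big(\mathbb E[h\mid z_B]-\int h\Big).$$
This is the orthogonal projection of $L^2(\mathcal Z)$ onto the additive functions. It preserves continuity, and $E_{\mathcal B}=C(\mathcal Z)\cap\ker\Pi$. Testing against $h-\Pi h$ shows that, for continuous $h$,
$$\int h\nu=0\ \text{ for all }\nu\in E_{\mathcal B}\iff h\text{ is additive}.\tag{5}$$

For $\lambda\neq0$, the analytic function $\lambda\cdot\varphi$ is not constant on any interval. In particular, if $a$ is non-constant and $p$ is positive, then $\int\varphi(a)p$ lies on no supporting hyperplane of $K$. It therefore lies in $K$, and (4) is well defined.

The next lemma is the core of the classification. It says that an entangled coordinate can keep at most one moment fixed.

**Lemma 5** (Rigidity). *Let $a:\mathcal Z\to\mathbb R$ be continuous and non-constant, and let $W(a)=\{\lambda\in\mathbb R^M:\lambda\cdot\varphi(a)\text{ is additive}\}$. If $\dim W(a)\ge1$, then $a$ depends only on $z_{\mathcal S}$. If $\dim W(a)\ge2$, then $a$ depends only on a single block.*

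*Proof.* If $\lambda\ne0$ and $\lambda\cdot\varphi(a)$ depends only on $z_J$, then so does $a$. Indeed, with $z_J$ fixed, the values of $a$ form an interval on which $\lambda\cdot\varphi$ is constant, and such an interval is a point. This proves the first claim.

Now take independent $\lambda,\lambda'\in W(a)$ and put $\Psi=(\lambda\cdot\varphi,\lambda'\cdot\varphi)$. Then
$$\Psi(a(z))=\sum_Bh_B(z_B)$$
with continuous $\mathbb R^2$-valued $h_B$. By the first paragraph, it suffices to show that at most one $h_B$ is non-constant.

Suppose two are non-constant. Call a difference of two values of $h_B$ a *chord*. If chords from different blocks were always parallel, all chords would be parallel to one line. A non-trivial combination of the components of $\Psi$ would then be constant on the interval $a(\mathcal Z)$, which is impossible. So two different blocks have linearly independent chords $c$ and $c'$.

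Restrict their functions $h_B$ to segments. This gives paths $\gamma,\gamma':[0,1]\to\mathbb R^2$ with increments $c$ and $c'$. Extend them to $\mathbb R$ by $\gamma(t+1)=\gamma(t)+c$ and $\gamma'(t+1)=\gamma'(t)+c'$. The map $(t,t')\mapsto\gamma(t)+\gamma'(t')$ is a bounded continuous perturbation of an invertible linear map. By Brouwer's fixed point theorem, it is onto $\mathbb R^2$.

Countably many translates of $\gamma([0,1])+\gamma'([0,1])$ thus cover the plane, so this set has positive area. But a translate of it lies in the smooth curve $\Psi(a(\mathcal Z))$, which has area zero. This is a contradiction. ∎

*Proof of (a) and (b).* Fix a non-constant $a=a_\theta$, and consider the linear map $\nu\mapsto\int\varphi(a)\nu$ on $E_{\mathcal B}$. By (5), its image is $W(a)^\perp$. By density, the images of finitely many directions $e_n$ already span $W(a)^\perp$. On any slice spanned by these directions, the moment vector is an affine submersion into a translate $H$ of $W(a)^\perp$.

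For (a), let $\Theta_0$ be the set of $\theta$ for which $a_\theta$ is not a function of $z_{\mathcal S}$. By Lemma 5, $H=\mathbb R^M$. The map $\Phi$ is analytic and non-constant on the convex set $K$, so its level sets have empty interior. Thus (∗) holds with $r=1$, and Lemma 1 applies.

For (b), let $\Theta_0$ be the set of $\theta$ for which $a_\theta$ is not a function of a single block. By Lemma 5, $H$ has codimension at most one. Suppose $D_j(\theta,\cdot)$ vanishes on a submanifold $Y$ of codimension $\rho$ in the slice. The moment map restricted to $Y$ has rank at least $\dim H-\rho$, and its rank is constant on some open subset of $Y$. Its image therefore contains a submanifold of $H\cap K$ of codimension at most $\rho$ in $H$, on which $\Phi$ is constant. So $\rho\ge r(F)$, and Lemma 1 applies with $r=r(F)$. ∎

*Proof of (c).* Since $r(F)=0$, the map $\Phi$ is constant on a relatively open piece of a hyperplane $H=\{t:\lambda\cdot t=c\}$. By analyticity and convexity, it is constant on all of $H\cap K$. Put $\psi=\lambda\cdot\varphi$. As $H$ meets $K$, the analytic function $\psi-c$ changes sign at some point, and $\psi$ is strictly monotone near that point.

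Take $i,i'$ in different blocks. For small $\varepsilon>0$, use the local inverse of $\psi$ to define
$$a(z)=\psi^{-1}\big(c+\varepsilon(z_i-\mathbb Ez_i+z_{i'}-\mathbb Ez_{i'})\big).$$
In every domain with the given block laws, $\mathbb E\psi(a)=c$. The moment vector of $a$ therefore lies in $H\cap K$, and $a$ is $F$-invariant. Replacing $z_i$ by $a$ and keeping the other coordinates gives a continuous injective map. Its composition with $g^{-1}$ is the required encoder. ∎

### A.4 Proof of Theorem 3

Unused parameters can be added freely, so let $s=r(F)(k-1)$. Let $\Sigma\subset\mathbb R^{s+1}$ be a small sphere through the origin, tangent there to $\mathbb R^s\times\{0\}$. It is a Lipschitz image of a compact subset of $\mathbb R^s$. For $\theta\in\Sigma$, put $\pi_\theta(t)=\sum_{n=1}^{s+1}\theta_nt^n$ and
$$a_\theta=z_1\big(1+\pi_\theta(z_2)\big)\ \text{ in case (i)},\qquad a_\theta=z_1+\pi_\theta(z_2)\ \text{ in case (ii)}.$$
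The encoders $(a_\theta,z_2,\dots,z_d)\circ g^{-1}$ are injective. For $\theta\ne0$, the function $a_\theta$ depends on both $z_1$ and $z_2$.

We will write invariance as $D(\theta)=0$ for a smooth map $D:\Sigma\to\mathbb R^s$ with $D(0)=0$, and show that its Jacobian at $0$ is almost surely invertible. This suffices. A smooth map from a closed $s$-manifold to $\mathbb R^s$ has mod 2 degree zero, so each regular value has an even number of preimages (Milnor, 1965, §4). If the origin were the only zero, then $0$ would be a regular value with one preimage.

*Case (i).* Take $D=(\mathrm{Var}_ja_\theta-\mathrm{Var}_1a_\theta)_{j\ge2}$. Row $j$ of the Jacobian, applied to a non-zero tangent vector $c$, equals
$$2\,\mathrm{Cov}_j\big(z_1,z_1\pi_c(z_2)\big)-2\,\mathrm{Cov}_1\big(z_1,z_1\pi_c(z_2)\big).$$
Under product densities the covariance is $v_1\mathbb E\pi_c(z_2)$, which is non-constant by Lemma 3(ii). Argue as in the proof of Theorem 1, applying Lemma 1 to one domain and a single parameter value. It follows that the displayed quantity is almost surely non-zero, given the earlier domains. Taking $c$ orthogonal to the earlier rows shows that the rows are almost surely independent.

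*Case (ii).* Each $a_\theta$ is additive, so its mean is invariant. The variance is thus the same case as $m=2$. Take
$$D=(\mathbb E_ja_\theta^l-\mathbb E_1a_\theta^l)_{2\le j\le k,\ 2\le l\le m}.$$
The Jacobian has entries $l(\mathbb E_j-\mathbb E_1)[z_1^{l-1}z_2^n]$ for $1\le n\le s$. These monomials are linearly independent modulo additive functions. By (5), finitely many of the coefficients of domain $j$ map affinely onto the space of their expectations. Given $p_1$, the Jacobian therefore has a density on the space of $s\times s$ matrices, and it is almost surely invertible. ∎

### A.5 Proof of Theorem 4

Put $\gamma=\beta/d$. Unmarked norms are Euclidean or in $L^2(\mathcal Z)$. Constants may depend on everything except $k$, $\tau$, $a$ and the perturbations.

*Preliminaries.* The number of non-additive basis polynomials with largest degree at most $D$ lies between $D^d$ and $(D+1)^d$. So the largest degree of $L_n$ is of order $n^{1/d}$, and $\|L_n\|_\infty\le C\sqrt n$. The directions are therefore summable.

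The $\beta$th derivatives of the orthonormal Legendre polynomials on $[0,1]$ are orthogonal for the weight $(t(1-t))^\beta$. Their squared norm in degree $D\ge\beta$ is $(D+\beta)!/(D-\beta)!$. Applying this in each variable gives
$$\sum_nn^{2\gamma}h_n^2\le C\|h\|_{H^\beta}^2,\qquad h_n=\int hL_n .\tag{6}$$
Since $\beta>d/2$, the space $H^\beta$ is an algebra that embeds in $C(\mathcal Z)$. So both $h=a$ and $h=a^2$ have bounded $H^\beta$ norm, and their means differ across domains by at most $C\tau$.

*Step 1: $a$ and $a^2$ are nearly additive.* Let $\kappa=\lfloor k/2\rfloor$. For $j\le\kappa$, put $\Xi_{jn}=\omega_{2j,n}-\omega_{2j-1,n}$. These entries are i.i.d., bounded and centred. With probability at least $1-4e^{-t^2}$, a $\kappa\times N$ matrix with such entries has norm at most $C(\sqrt\kappa+\sqrt N+t)$ and $N$th singular value at least $c\sqrt\kappa-C(\sqrt N+t)$ (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). So for a small $c_0\in(0,1)$, with probability at least $1-Ce^{-ck}$:

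- the first $N_0=\lfloor c_0\kappa\rfloor$ columns have least singular value at least $c\sqrt\kappa$;
- for every $l\ge0$, the first $2^l\kappa$ columns have norm at most $C\sqrt{2^l\kappa}$.

Work on this event. We may assume $N_0\ge1$ and $\tau\le1$, since otherwise the claim holds by enlarging $C$.

Let $h\in\{a,a^2\}$ and $b_n=n^{-\alpha}h_n$. Then $\varepsilon(\Xi b)_j=\mathbb E_{2j}h-\mathbb E_{2j-1}h$, so $\|\Xi b\|\le C\sqrt\kappa\,\tau$. For $1\le N\le N_0$, split the indices above $N$ into the ranges $(2^lN,2^{l+1}N]$ and use (6):
$$c\sqrt\kappa\,\|b_{\le N}\|\le C\sqrt\kappa\,\tau+C\sum_{l\ge0}\sqrt{2^{l+1}\kappa}\,(2^lN)^{-\alpha-\gamma}\le C\sqrt\kappa\,\big(\tau+N^{-\alpha-\gamma}\big).$$
Therefore
$$\|h-\Pi h\|\le N^\alpha\|b_{\le N}\|+CN^{-\gamma}\le C(N^\alpha\tau+N^{-\gamma}).$$
Take $N=\min\{N_0,\lceil\tau^{-1/(\alpha+\gamma)}\rceil\}$. Then $\|h-\Pi h\|\le\delta$, where $\delta=C(k^{-\gamma}+\tau^{\gamma/(\alpha+\gamma)})$.

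*Step 2: one summand dominates.* Write $\Pi a=\int a+\sum_Ba_B$, where each $a_B(z_B)$ has integral zero. Put $\sigma_B=\|a_B\|^2$ and $\sigma=\sum_B\sigma_B$. Both $a$ and $\Pi a$ are uniformly bounded, so $\|a^2-(\Pi a)^2\|\le C\delta$.

The non-additive part of $(\Pi a)^2$ is $\sum_{B\ne B'}a_Ba_{B'}$, and products from different unordered pairs are orthogonal. By Step 1, this part has norm at most $C\delta$. Hence
$$\sigma\big(\sigma-\max_B\sigma_B\big)\le\sum_{B\ne B'}\sigma_B\sigma_{B'}\le C\delta^2 .$$
Since $p_1\le2\|p^0\|_\infty$, the Lebesgue variance of $a$ is at least $v'=v_0/(2\|p^0\|_\infty)$. We may assume $\delta^2\le v'/2$, again by enlarging $C$ otherwise. Then $\sigma\ge v'/2$, and
$$\mathrm{err}(a)^2=\|a-\Pi a\|^2+\sigma-\max_B\sigma_B\le C\delta^2 .$$

*Lower bound.* Take $i$ in a block other than $B$. Place $k$ disjoint copies of a smooth bump with integral zero in $[0,1]^{|B|}$, at a scale of order $k^{-1/|B|}$. Every $w(z_B)$ in their span satisfies $\|w\|_{H^\beta}\le Ck^{\beta/|B|}\|w\|$. Some such $w$ with $\|w\|_{H^\beta}=1$ solves the $k-1$ linear equations $\mathbb E_j[z_iw]=\mathbb E_1[z_iw]$. Block laws are fixed, so $a=z_i+w$ has invariant mean and variance. Finally,
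$$\mathrm{err}(a)\ge\min\{\|w\|,12^{-1/2}\}\ge ck^{-\beta/|B|}.\qquad∎$$

### A.6 Proof of Theorem 5

Let $\mathcal H$ be a fixed space of continuous functions with $\dim\mathcal H\le k-1$. Almost surely, its members with invariant mean are exactly its additive members. Indeed, additive functions have invariant means because block laws are fixed. Suppose a non-additive $h\in\mathcal H$ has equal means in the first $j$ domains. By (5), $\mathbb E_{j+1}h$ has a density given those domains. So the subspace of surviving functions almost surely loses a dimension with each domain, until only additive functions remain.

*Step 1.* It follows that $V=\{w:w^\top y\text{ is additive}\}$ almost surely. Let $\mathcal A_B$ be the space of continuous functions of $z_B$ that are centred under the block law. The map $w\mapsto w^\top(y-\bar y_1)$ embeds $V$ in $\bigoplus_B\mathcal A_B$, and $V\cap\mathcal A_B=V_B$.

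*Step 2.* For a symmetric $A$ with range in $V$, we have $A\bar y_j=A\bar y_1$. Hence
$$\mathrm{tr}(AC_j)=\mathbb E_jh_A,\qquad h_A=(y-\bar y_1)^\top A(y-\bar y_1).$$
The functions $h_A$ form a non-random space of dimension at most $\ell(\ell+1)/2$. So almost surely, $A\in\mathcal N$ exactly when $h_A$ is additive.

View $A\in V\otimes V$ as a symmetric tensor with components $A_{BB'}\in\mathcal A_B\otimes\mathcal A_{B'}$. Then $h_A=\sum_{B,B'}A_{BB'}(z_B,z_{B'})$. Under the product of the block laws, the off-diagonal terms from different unordered pairs are orthogonal to one another and to all additive functions. Thus $h_A$ is additive exactly when $A_{BB'}=0$ for all $B\ne B'$.

In that case, the range of $A$ is the direct sum of the ranges of the $A_{BB}$. The range of $A_{BB}$ therefore lies in $V\cap\mathcal A_B=V_B$. We conclude that
$$\mathcal N=\mathrm{span}\{ww^\top:\ w\in V_B,\ B\in\mathcal B\},\qquad V'=\bigoplus_BV_B .$$

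*Step 3.* The matrix $(Xw)w^\top$ is symmetric exactly when $Xw$ is a multiple of $w$. So $X$ solves the last system exactly when it acts as a scalar on each $V_B$. For a Gaussian solution these scalars are almost surely distinct, and the eigenspaces are the non-zero spaces $V_B$. ∎
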